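\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\paradot#1{\medskip\noindent{\bf\boldmath #1.}}
\def\eps{\varepsilon}\def\g{\gamma}\def\E{\mathbb{E}}
\def\A{\mathcal{A}}\def\O{\mathcal{O}}\def\R{\mathcal{R}}
\def\S{\mathcal{S}}\def\H{\mathcal{H}}

\begin{document}

\title{\bf Exact Extreme State Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extreme state aggregation replaces an arbitrary history-based reinforcement learning problem by a finite surrogate MDP whose optimal policy is $\eps$-optimal for the original problem. The known bounds on the size of this MDP diverge as $\eps\to0$ and as the discount factor $\g\to1$. We remove both dependencies by constructing the dispersion probability, which defines the surrogate, together with the aggregation. Every environment with action set $\A$ has a surrogate with at most $9^{|\A|}$ states, all of whose optimal policies are \emph{exactly} optimal at every history. More precisely, $2|\A|8^k$ states suffice, where $k$ is the number of actions that an optimal policy uses at some but only finitely many histories. For $k=0$ the bound $2|\A|$ is optimal up to an additive $3$, and exponential growth in $k$ is unavoidable. In every environment, $2|\A|$ states suffice for acting optimally from some time on.
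\end{abstract}

\setcounter{tocdepth}{1}\tableofcontents

\section{Introduction}\label{sec:intro}

In general \emph{Reinforcement Learning} (RL), the response of the environment $P$ may depend on the whole interaction history. To apply methods for finite \emph{Markov Decision Processes} (MDPs), one maps histories to a finite set of states $\S$ by a reduction $\phi$. One then averages $P$ over the histories in each state, using a dispersion probability $B$. The result is a \emph{surrogate MDP} $p$, whose policies can be run in $P$ through $\phi$.

Hutter's Extreme-$\phi$ Theorem \cite[Thm.11]{Hut14} states that every $P$ has a surrogate of uniformly bounded size whose optimal policy is $\eps$-optimal for $P$. The reduction rounds the vector of optimal $Q$-values. Hutter asked whether the rounded optimal value and the optimal action would be enough, which would give a bound linear in $|\A|$. A counterexample by Leike \cite[Thm.10]{Hut16} shows that they are not. Majeed and Hutter \cite[Thm.10]{MH21b} added the set of near-optimal actions to the state, and obtained the best published bound we know for the original action space. The table compares these results with ours. The loss is measured in unnormalized value, and $k<|\A|$ is the number of actions that an optimal policy uses at some but only finitely many histories.
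\begin{center}\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|c}
 & number of states & loss & $B$\\\hline
\cite{Hut14} & $\big(3/(\eps(1-\g)^3)\big)^{|\A|}$ & $\eps$ & any\\
\cite{MH21b} & $(1+3\g)|\A|2^{|\A|-1}/(\eps(1-\g)^3)$ & $\eps$ & any\\
Theorem~\ref{thm:main} & $2|\A|8^k\le 9^{|\A|}$ & $0$ & constructed
\end{tabular}
\end{center}
If actions are first split into sequences of binary decisions, the dependence on $|\A|$ becomes polylogarithmic \cite{MH21a}. The best such bound in print is $O(\eps^{-1}(1-\g)^{-3}\log^3|\A|)$ for $\g$ near $1$ \cite[Thm.11]{MH21b}. All these earlier constructions put values on a grid, so none of them gives a finite bound for $\eps=0$ or a bound uniform in $\g$.

We show that the Extreme-$\phi$ Theorem holds with $\eps=0$ and with a bound free of $\g$. The theorem asserts the existence of $\phi$ and $p$, and so leaves $B$ to be chosen. The earlier proofs work for every $B$. Ours uses the freedom to choose it, and an example in Section~\ref{sec:lower} shows that any bound independent of $\eps$ must do so.

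An optimal policy can of course be \emph{represented} with $|\A|$ states. The difficulty is to make it the \emph{solution} of the surrogate, and aggregating by optimal action alone is known to fail at this \cite{JS05,LWL06,Hut14}. Weights like $B$ are a standard design parameter in approximate dynamic programming \cite{Ber18}, and Van Roy \cite{VR06} showed that their choice can greatly reduce the loss of a given aggregation. Our use of optimistic and pessimistic members of a state resembles bounded-parameter MDPs \cite{GLD00}. Our main idea is to control only the \emph{signs} of the value errors. A history records the action that led to it, so $\phi$ can undervalue every history that directly follows a deviation from the optimal policy.

Section~\ref{sec:setup} gives the setup. Section~\ref{sec:B} shows how to obtain $B$ once the errors have the right signs (Lemmas~\ref{lem:B} and~\ref{lem:sign}). Section~\ref{sec:main} constructs a reduction with these signs (Theorem~\ref{thm:main}). Section~\ref{sec:lower} proves the lower bounds (Theorems~\ref{thm:lin} and~\ref{thm:exp}), and Section~\ref{sec:disc} discusses limitations and open problems. Appendix~\ref{app} collects the notation.

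\section{Histories, Reductions, and Surrogate MDPs}\label{sec:setup}

We work in the framework of \cite{Hut14}. Capital $P,Q,V,\Pi$ refer to the original process and small $p,q,v,\pi$ to the surrogate.

\paradot{Environment and values}
The sets $\A$ of actions, $\O$ of observations and $\R\subseteq[0,1]$ of rewards are finite. A history of length $t$ is a string $h=o_1r_1a_1\dots o_tr_t$, and $\H$ is the set of all histories. An environment is an arbitrary conditional distribution $P(o'r'|ha)$. We write $h'=hao'r'$, and call $h'$ a \emph{successor} of $h$ under $a$ if $P(o'r'|ha)>0$. For $0\le\g<1$, let $V^\Pi(h)$ be the expected discounted future reward of the policy $\Pi:\H\to\A$. The optimal values satisfy
\[
 Q^*(h,a)=\E[r'+\g V^*(h')\mid ha],\qquad V^*(h)=\max_aQ^*(h,a).
\]
Action $a$ is \emph{optimal} at $h$ if $Q^*(h,a)=V^*(h)$, and \emph{suboptimal} otherwise. A policy is $\eps$-optimal if $V^*(h)-V^\Pi(h)\le\eps$ for all $h$. A policy that takes only optimal actions is $0$-optimal, because $\delta:=\sup_h(V^*(h)-V^\Pi(h))$ then satisfies $\delta\le\g\delta$.

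\paradot{Surrogate MDP}
A reduction is a map $\phi$ from $\H$ onto a finite set $\S$. We write $h\in s$ for $\phi(h)=s$. A dispersion probability consists of a distribution $B(\cdot|sa)$ on $\{h\in s\}$ for each pair $(s,a)$. The surrogate is
\begin{equation}\label{eq:p}
 p(s'r'|sa):=\sum_{h\in s}B(h|sa)\sum_{o':\phi(hao'r')=s'}P(o'r'|ha).
\end{equation}
For $u:\S\to\mathbb R$ define
\[
 Q_u(h,a):=\E[r'+\g u(\phi(h'))\mid ha],\qquad\text{so that}\qquad |Q_u-Q_v|\le\g\|u-v\|_\infty .
\]
The optimal values of $p$ are the unique solution of its Bellman optimality equations, which read
\begin{equation}\label{eq:bell}
 q^*(s,a)=\sum_{h\in s}B(h|sa)Q_{v^*}(h,a),\qquad v^*(s)=\max_aq^*(s,a).
\end{equation}
An optimal policy of $p$ is any $\pi^*$ with $\pi^*(s)\in\arg\max_aq^*(s,a)$. Its \emph{lift} is $h\mapsto\pi^*(\phi(h))$. We call $p$ \emph{exact} if the lift of every optimal policy of $p$ is $0$-optimal for $P$. Exactness therefore does not rely on favorable tie-breaking.

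\paradot{Colors and children}
Fix a policy $\Pi^*$ that takes only optimal actions. We call $\Pi^*(h)$ the \emph{color} of $h$, and let $\H_d$ be the set of histories of color $d$. A color is \emph{transient} if $\H_d$ is finite and nonempty, and \emph{recurrent} if $\H_d$ is infinite. Let $k$ be the number of transient colors. Since $\H$ is infinite, $k\le|\A|-1$.

If $P$ is an MDP in its observations, $\Pi^*$ can be taken to depend on the last observation only. Each observation ends infinitely many histories, so then $k=0$.

The successors of $h$ under $\Pi^*(h)$ are its \emph{children}, and $h$ is their \emph{parent}. A history has at most one parent. A successor of $h$ under any other action has no parent.

\section{Choosing the Dispersion Probability}\label{sec:B}

This section reduces exactness to conditions on $\phi$ and on a vector $u$ of target values. We assume throughout that all histories in a state $s$ have the same color $d(s)$. An action is \emph{bad} for $s$ if it is suboptimal at some $h\in s$. In particular $d(s)$ is not bad for $s$.

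\begin{lemma}[Choice of $B$]\label{lem:B}
Suppose that $u:\S\to\mathbb R$ satisfies the following for every $s$:
\begin{itemize}\itemsep=0pt
\item[(A)] $\inf_{h\in s}Q_u(h,a)\le u(s)$ for all $a$;
\item[(B)] $\sup_{h\in s}Q_u(h,d(s))\ge u(s)$;
\item[(C)] (B) is strict, or (A) is strict for every $a$ that is bad for $s$.
\end{itemize}
Then there is a $B$ for which $p$ is exact. Each $B(\cdot|sa)$ is supported on at most two histories.
\end{lemma}

\begin{proof}
Call $s$ \emph{slack} if (B) is strict, and \emph{tight} otherwise. By (C) and finiteness of $\S\times\A$, there are $\kappa>0$ and histories $y_s,z_{sa}\in s$ with
\begin{align*}
 Q_u(y_s,d(s))&>u(s)+2\kappa &&\text{for slack }s,\\
 Q_u(z_{sa},a)&<u(s)-2\kappa &&\text{for tight $s$ and bad }a.
\end{align*}
Let $\eta:=(1-\g)\kappa/2$, so that $\eta+\g\kappa<\kappa$. For all remaining pairs $(s,a)$, use (A) to choose $z_{sa}\in s$ with $Q_u(z_{sa},a)\le u(s)+\eta$. For tight $s$, choose $y_s\in s$ with $u(s)-\eta\le Q_u(y_s,d(s))\le u(s)$.

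For $a\ne d(s)$, let $B(\cdot|sa)$ be the point mass at $z_{sa}$. For tight $s$, let $B(\cdot|s\,d(s))$ be the point mass at $y_s$. This determines the map
\[
 (Gv)(s):=\begin{cases}u(s)+\kappa&\text{if $s$ is slack,}\\
 \max_a\sum_hB(h|sa)Q_v(h,a)&\text{if $s$ is tight,}\end{cases}
\]
which is a $\g$-contraction. For tight $s$ we have $|(Gu)(s)-u(s)|\le\eta$. Hence $G$ maps the ball $\|v-u\|_\infty\le\kappa$ into itself, and its fixed point $v$ lies in this ball.

For slack $s$ and every $a$, including $a=d(s)$,
\begin{equation}\label{eq:slack}
 Q_v(z_{sa},a)\;\le\;u(s)+\eta+\g\kappa\;<\;v(s)\;<\;u(s)+2\kappa-\g\kappa\;<\;Q_v(y_s,d(s)).
\end{equation}
Some mixture of $z_{s\,d(s)}$ and $y_s$ therefore gives $Q_v(\cdot,d(s))$ the mean $v(s)$. Take this mixture as $B(\cdot|s\,d(s))$. Now $B$ is fully defined and $v$ solves \eqref{eq:bell}, so $v=v^*$.

In a slack state, $d(s)$ is the only maximizer of $q^*$ by \eqref{eq:slack}. In a tight state, a bad action has $q^*(s,a)<u(s)-2\kappa+\g\kappa<u(s)-\kappa\le v^*(s)$. So no optimal policy of $p$ takes a bad action, and its lift takes only optimal actions.
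\end{proof}

\paradot{Signs of the errors}
Define the error $e(h):=u(\phi(h))-V^*(h)$. Then
\begin{equation}\label{eq:err}
 Q_u(h,a)=Q^*(h,a)+\g\,\E[e(h')\mid ha].
\end{equation}
We call a history $h$
\begin{itemize}\itemsep=0pt
\item \emph{clean} if $\E[e(h')\mid ha]\le0$ for all $a\ne\Pi^*(h)$,
\item \emph{pessimistic} if $\E[e(h')\mid ha]\le0$ for all $a$,
\item \emph{optimistic} if $\E[e(h')\mid ha]\ge0$ for $a=\Pi^*(h)$.
\end{itemize}
A history can have all three properties. They depend only on the errors of its successors.

\begin{lemma}[Signs suffice]\label{lem:sign}
The conditions of Lemma~\ref{lem:B} hold if every state $s$ satisfies:
\begin{itemize}\itemsep=0pt
\item[(i)] $\inf\{V^*(h):h\in s\text{ pessimistic}\}\le u(s)\le\sup\{V^*(h):h\in s\text{ optimistic}\}$;
\item[(ii)] if some $h\in s$ has $V^*(h)>u(s)$, then some optimistic $h\in s$ does;
\item[(iii)] every action that is bad for $s$ is suboptimal at some clean $h\in s$.
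\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:err}, a pessimistic $h$ has $Q_u(h,a)\le V^*(h)$ for all $a$, and an optimistic $h\in s$ has $Q_u(h,d(s))\ge V^*(h)$. So (i) gives (A) and (B). If some $h\in s$ has $V^*(h)>u(s)$, then (B) is strict by (ii). Otherwise let $a$ be bad and take $h$ from (iii). Then $a\ne\Pi^*(h)$, and $Q_u(h,a)\le Q^*(h,a)<V^*(h)\le u(s)$. This proves (C).
\end{proof}

\section{Exact Extreme Aggregation}\label{sec:main}

We now build a small reduction that satisfies Lemma~\ref{lem:sign}. Each color gets a lower and an upper state, whose targets are the extreme values of that color. A history can be made pessimistic by sending its children to lower states, or optimistic by sending them to upper states. Condition (i) asks for members of both kinds in each state.

For a recurrent color there are always spare histories to provide them. For a transient color, one history may have to play both roles. Its children then need states of their own, and the same problem can arise for them. The main work is to bound this cascade.

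\begin{theorem}[Exact extreme $\phi$]\label{thm:main}
For every environment $P$ and every $0\le\g<1$, there are a reduction $\phi$ and a dispersion probability $B$ such that the surrogate MDP \eqref{eq:p} is exact and
\[
 |\S|\;\le\;2|\A|\,8^k\;\le\;9^{|\A|},
\]
where $k$ is the number of transient colors. Each $B(\cdot|sa)$ is supported on at most two histories.
\end{theorem}

\begin{proof}
The second inequality follows from $k\le|\A|-1$ and $(9/8)^n\ge\exp(n/9)\ge\exp(1)\,n/9>n/4$. For the first, we create states with targets $u$, \emph{place} certain histories into states of their own color, and \emph{mark} some of the placed histories. Marked histories will be pessimistic.

\paradot{Step 1: Lower and upper states}
For each color $d$ that occurs, create states $L_d$ and $U_d$ with
\[
 u(L_d)=m_d:=\inf_{h\in\H_d}V^*(h),\qquad u(U_d)=M_d:=\sup_{h\in\H_d}V^*(h).
\]
If the infimum is attained, place one minimizer in $L_d$. If the supremum is attained, place one maximizer in $U_d$. If $m_d=M_d$, use a single state $L_d=U_d$ and place a single history in it. The histories placed here are the \emph{anchors}. They have $e=0$.

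Any placement is completed to a map on all of $\H$ by the following \emph{default rule}:
\begin{quote}
An unplaced history of color $d$ goes to $U_d$ if it has an unmarked parent, and then $e\ge0$. It goes to $L_d$ if it has a marked parent or no parent, and then $e\le0$.
\end{quote}
The \emph{subtree} of a history $c$ consists of $c$, at depth $0$, and all histories reached from $c$ by repeatedly passing to a child that is not an anchor.

The anchors are called the \emph{founders} of their states, and Step~2 will create more founders. The state of a founder $c$ always has target $V^*(c)$. A new founder of transient color joins a set called the \emph{frontier}. A new founder $c$ of recurrent color $d$ instead \emph{waits} for Step~3. We mark it at once if infinitely many $h\in\H_d$ have $V^*(h)\ge V^*(c)$. Otherwise it stays unmarked, and then infinitely many $h\in\H_d$ have $V^*(h)<V^*(c)$.

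\paradot{Step 2: Transient colors}
We empty the frontier by two operations. Both preserve the following invariant, which holds after Step~1: the subtrees of the frontier members are pairwise disjoint and contain no placed history other than their roots.

\emph{Expanding $c$.} Remove $c$ from the frontier and divide its non-anchor children into classes by color. For each nonempty class $K$, create a new state, place $K$ in it, and give it the target
\[
 \E[V^*(h')\mid c\,\Pi^*(c),\ h'\in K].
\]
If $|K|\ge2$, mark one member of $K$ of least value. If $|K|=1$, its member is the founder of the new state and is treated as above.

\emph{Pairing a cycle.} For frontier members $c$ and $c'$, possibly equal, draw an arc $c\to c'$ if the subtree of $c'$ contains a history of the color of $c$ at depth at least $3$. Take a simple directed cycle, which may be a loop. For each of its arcs $c\to c'$, choose one such history $w$ and place it in the state of $c$. We call $w$ the \emph{partner} of $c$. Mark $c$ if $V^*(c)\le V^*(w)$, and mark $w$ otherwise. Remove all members of the cycle from the frontier.

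We apply these operations in rounds $i=1,2,\dots$:
\begin{enumerate}\itemsep=0pt
\item Pair cycles until none is left. Stop if the frontier is empty.
\item The graph is now finite and acyclic. Choose a frontier member with no outgoing arc, and give its color $d$ the \emph{rank} $\rho(d):=i$.
\item Expand frontier members whose color has a rank, including newly created ones, until there are none.
\end{enumerate}
By item~3, each round ranks a new transient color, so the frontier is empty after at most $k$ rounds. The following count is valid at every moment of the process. Since each state has at most one founder, it also shows that item~3 terminates.

\emph{Counting states.} Give $L_d$ and $U_d$ the one-letter \emph{word} $d$. A state of color $d$ created by expanding $c$ gets the word of the state of $c$, followed by $d$. A founder is expanded at most once and creates at most one state per color. So at most two states share a word.

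Let $d_1\dots d_\ell$ be the word of a state whose founder $c_\ell$ has been expanded, and let $c_1,\dots,c_\ell$ be the chain of expanded founders leading to it from an anchor. We claim that
\begin{equation}\label{eq:rank}
 \rho(d_j)<\rho(d_{j+3})\qquad\text{for }1\le j\le\ell-3 .
\end{equation}
Suppose instead that $i:=\rho(d_{j+3})\le\rho(d_j)$, and consider the moment at which rank $i$ was given. At that moment $c_j$ had not been expanded. Let $c_{j'}$, with $j'\le j$, be the first member of the chain not yet expanded. It was on the frontier, and its subtree contains $c_{j+3}$ at depth at least $3$. So every frontier member of color $d_{j+3}$ had an arc to $c_{j'}$. This contradicts item~2.

By \eqref{eq:rank}, such a word is determined by the three sets $\{d_1,d_4,\dots\}$, $\{d_2,d_5,\dots\}$ and $\{d_3,d_6,\dots\}$ of transient colors. Including the empty word, there are thus at most $8^k$ such words. The word of any state is one of them followed by one letter. Hence $|\S|\le2|\A|8^k$. No further states will be created.

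\emph{Signs after Step 2.} Let $\phi_0$ be the default completion of the current placement. Every placed history other than an anchor is a child of an expanded founder or is a partner. The subtree of each member of a paired cycle receives exactly one partner, and by the invariant nothing is placed there afterwards. That partner has depth at least $3$, so its parent and grandparent are unplaced. We obtain three facts about $\phi_0$.
\begin{itemize}
\item[(a)] \emph{Every history is clean.} A successor under $a\ne\Pi^*(h)$ has no parent. So it is an anchor, or it is unplaced and has $e\le0$.
\item[(b)] \emph{Expanded founders are both pessimistic and optimistic. Every other placed history is pessimistic if marked, and optimistic if not.} For an expanded founder, anchor children have $e=0$, and $e$ has conditional mean $0$ on each class $K$. Any other placed history has only anchors and unplaced histories as children, so the default rule gives the sign. Actions other than $\Pi^*(h)$ are covered by (a).
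\item[(c)] \emph{Every history $h$ with $e(h)<0$ is optimistic.} All marked histories have $e\ge0$, so $h$ is unmarked. If $h$ is placed, use (b). If not, then by the default rule $h$ has no parent or a marked, hence placed, parent. So $h$ is not the parent of a partner. Its children are therefore anchors or unplaced, and all have $e\ge0$.
\end{itemize}

\paradot{Step 3: Recurrent colors}
Choose a finite set $Z\subset\H$ that contains
\begin{itemize}\itemsep=0pt
\item all histories placed so far;
\item for each $(s,a)$, a history in $\phi_0^{-1}(s)$ at which $a$ is suboptimal, if there is one;
\item for each $s$, a history in $\phi_0^{-1}(s)$ with $V^*>u(s)$, if there is one.
\end{itemize}
Let $t_0$ bound the lengths in $Z$. We now place the following \emph{remote} histories.
\begin{itemize}\itemsep=0pt
\item Each waiting founder $c$ gets a partner $w$ of its color, placed in the state of $c$. If $c$ is marked, take $V^*(w)\ge V^*(c)$ and leave $w$ unmarked. Otherwise take $V^*(w)<V^*(c)$ and mark $w$.
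\item If $m_d$ is not attained, place in $L_d$ a sequence from $\H_d$ with values tending to $m_d$. Mark all its members except the first.
\item If $M_d$ is not attained, place in $U_d$ a sequence from $\H_d$ with values tending to $M_d$. Mark only its first member.
\end{itemize}
These are countably many choices, each from an infinite set, and there are finitely many histories of each length. We can therefore make the choices one after another so that all remote lengths are at least $t_0+3$ and differ pairwise by at least $3$. Let $\phi$ be the default completion of the final placement. Every state now contains a placed history, so $\phi$ is onto.

Call the remote histories and their children \emph{moved}. On all other histories $\phi=\phi_0$. Members of $Z$ and their successors are too short to be moved. So members of $Z$ keep their states, and (a)--(c) remain true for them. The successors of a moved history are all unplaced, by the choice of lengths. The default rule thus gives:
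\begin{itemize}
\item[(d)] \emph{Every moved history is clean. It is pessimistic if marked, and optimistic if not.}
\end{itemize}

\paradot{Step 4: Verification}
We check the conditions of Lemma~\ref{lem:sign} for each state $s$ of $\phi$.

(i) We use (b) and (d). If $s$ has an expanded founder, that history gives both inequalities. If its founder has a partner, then one of the two is marked with $V^*\le u(s)$, and the other is unmarked with $V^*\ge u(s)$. If $s$ was created for a class $K$ with $|K|\ge2$, use the marked member and an unmarked member of greatest value. In the only remaining case, $s$ is $L_d$ or $U_d$ and its extreme value is not attained. Then the first member of its sequence gives one inequality, and the other members give the other.

(ii) Let $h\in s$ have $V^*(h)>u(s)$. If $h$ is not moved, then $Z$ contains such a member of $s$, which is optimistic by (c). If $h$ is moved and unmarked, it is optimistic by (d). If $h$ is moved and marked, it must belong to the sequence in $s=L_d$, since all other marked histories have $e\ge0$. The first member of that sequence is optimistic and has $V^*>m_d$.

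(iii) Let $a$ be suboptimal at $h\in s$. If $h$ is moved, it is clean by (d). Otherwise $Z$ contains a member of $s$ at which $a$ is suboptimal, and this member is clean by (a).

Lemmas~\ref{lem:sign} and~\ref{lem:B} now provide $B$.
\end{proof}

The proof applies unchanged if $\H$ is replaced by any nonempty subset that is closed under successors, with parents and transience defined within that subset. For instance, one may use only the reachable histories. Another choice removes the exponential factor for every $P$.

\begin{corollary}[Eventually exact $\phi$]\label{cor:ev}
For every $P$ and $0\le\g<1$, there are a time $t_1$ and a surrogate with at most $2|\A|$ states, such that the lift $\tilde\Pi$ of each of its optimal policies has $V^{\tilde\Pi}(h)=V^*(h)$ for all $h$ of length at least $t_1$.
\end{corollary}

\begin{proof}
Let $t_1$ exceed the lengths of the finitely many histories of transient color. The histories of length at least $t_1$ are closed under successors, and no color is transient among them. Apply Theorem~\ref{thm:main} to this set with $k=0$, and map the shorter histories to arbitrary states. They have $B$-weight zero and are not successors of longer histories, so they affect neither $p$ nor the stated values.
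\end{proof}

\section{Lower Bounds}\label{sec:lower}

We show that both the factor $2|\A|$ and the exponential dependence on $k$ are needed. The two theorems below apply to all $\phi$ and $B$. They hold even if only one optimal policy of the surrogate has to be good, and even if it may have a small loss.

\paradot{Common setup}
Let $V_0:=\frac1{2(1-\g)}$. At a \emph{sink} history, action $0$ pays $\frac12$, all other actions pay $0$, and all successors are sinks. So sinks have $V^*=V_0$. An action \emph{exits with $x$} if it pays $\frac12+x$ and leads to a sink. It then has $Q^*=V_0+x$.

In each environment below, only sinks have color $0$, and at every history one action beats all others by at least some gap $g>0$. Suppose that an optimal policy $\pi^*$ of a surrogate has an $\eps$-optimal lift with $\eps<g$. Then the lift equals $\Pi^*$. So all histories in a state $s$ have the same color $d(s)$, and
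\begin{equation}\label{eq:nec}
 v^*(s)=q^*(s,d(s))\ge q^*(s,a)\qquad\text{for all }a.
\end{equation}
From a state of color $0$, the policy $\pi^*$ earns $\frac12$ forever, so $v^*=V_0$ there. In this section $e(h):=v^*(\phi(h))-V^*(h)$, which vanishes on sinks. By \eqref{eq:bell} and \eqref{eq:err},
\begin{equation}\label{eq:qe}
 q^*(s,a)=\sum_{h\in s}B(h|sa)\big(Q^*(h,a)+\g\,\E[e(h')\mid ha]\big).
\end{equation}

\begin{theorem}[Linear lower bound]\label{thm:lin}
Let $|\A|\ge4$, $0<\g<1$ and $0\le\eps<\g/(5(|\A|-3))$. There is an environment with $k=0$ such that every surrogate having an optimal policy with $\eps$-optimal lift has at least $2|\A|-3$ states.
\end{theorem}

\begin{proof}
Let $n:=|\A|-3$, $\A=\{0,1,\dots,n,\alpha,\beta\}$ and $g:=\g/(5n)$. The environment is an MDP in its observations, so $k=0$. Besides a sink it has these raw states:
\begin{itemize}\itemsep=0pt
\item At $(d,\pm)$, for $1\le d\le n$, action $d$ exits with $\pm\frac14$. All other actions exit with $-\frac12$.
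\item At $\tau_+$, action $\alpha$ pays $\frac12$ and leads to $(d,+)$ with $d$ uniform, so it has $Q^*=V_0+\frac\g4$. All other actions exit with $\frac\g4-g$.
\item At $\tau_-$, action $\beta$ exits with $-\frac\g4+g$. All other actions pay $\frac12$ and lead to $(d,-)$ with $d$ uniform, so they have $Q^*=V_0-\frac\g4$.
\end{itemize}
By \eqref{eq:nec} and \eqref{eq:qe}, each state of a color in $\{1,\dots,n\}$ has $|v^*-V_0|\le\frac14$. So $e\le0$ at every $(d,+)$, and $e\ge0$ at every $(d,-)$.

Suppose that one such color $d$ has a single state, of value $V_0+x$. Then $e=x-\frac14$ at $(d,+)$ and $e=x+\frac14$ at $(d,-)$. Applying \eqref{eq:nec} and \eqref{eq:qe} to a state of color $\alpha$ and to a state of color $\beta$ gives
\[
 \tfrac\g n\big(\tfrac14-x\big)\le g\qquad\text{and}\qquad\tfrac\g n\big(\tfrac14+x\big)\le g .
\]
Adding these yields $\frac12\le\frac25$, which is false. So each of the $n$ colors has at least two states. The colors $0,\alpha,\beta$ need three more.
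\end{proof}

The next environment forces the cascade of Step~2. A history that is alone in its state needs its two children to have nearly the correct average value. We put their errors on different scales, so that they cannot cancel.

\begin{theorem}[Exponential lower bound]\label{thm:exp}
Let $0<\g<1$, and let $k$ be even with $2\le k<|\A|$. There are $g>0$ and an environment with $k$ transient colors such that, for $0\le\eps<g$, every surrogate having an optimal policy with $\eps$-optimal lift has more than $2^{k/2}$ states. For $\g\ge\frac12$ one can take $g=2^{-O(k^2)}$.
\end{theorem}

\begin{proof}
Write $k=2n+2$, let $\A\supseteq\{0,1,\dots,2n,\alpha,\beta\}$ and $\O=\{0,1\}$, and set
\[
 \theta:=2^{-n-3},\qquad g:=(\g/3)^{n+1}\theta^{2n+1},\qquad g_i:=(3/\g)^{i+1}g .
\]
\emph{The environment.} A \emph{node} is a binary string $x$ of length at most $n$. The empty string $\varnothing$ is given the action $\alpha$ and $f(\varnothing):=0$. A node $x=yb$ with last bit $b$ is given the action $j:=2|x|-1+b$ and
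\[
 f(x):=\theta^j\,2^{-n}\,\mathrm{num}(y)\in[0,\theta^j],
\]
where $\mathrm{num}(y)$ is the integer with binary digits $y$. For distinct nodes with the same action $j$, the values of $f$ differ by at least $\theta^j2^{-n}=8\theta^{j+1}$.

Fix one history $\tau$ of length $1$. At $\tau$, action $\beta$ exits with $g$, action $0$ pays $\frac12$ and leads deterministically to $\varnothing$, and all other actions exit with $-\frac12$. At a node $x$ with $|x|<n$, its given action pays $\frac12+f(x)-\frac\g2(f(x0)+f(x1))$ and leads to $x0$ or $x1$, according to a uniform observation. If $|x|=n$, its given action exits with $f(x)$. At every node, all other actions exit with $f(x)-g$.

Each node thus names exactly one history. All histories other than $\tau$ and the nodes are sinks. There are finitely many rewards, all in $[0,1]$. Backward induction gives $V^*(x)=V_0+f(x)$ and shows that the given action is the color of $x$. The color of $\tau$ is $\beta$. All gaps are at least $g$, and the transient colors are $1,\dots,2n,\alpha,\beta$.

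\emph{Two error bounds.} Let $x$ have color $j\in\{1,\dots,2n\}$. By \eqref{eq:nec} and \eqref{eq:qe}, $v^*(\phi(x))-V_0$ is an average of values $f\in[0,\theta^j]$, plus $\g$ times an average of errors at sinks or at nodes of larger color. Since $\theta^j+2\theta^{j+1}\le2\theta^j$, downward induction on $j$ gives
\begin{equation}\label{eq:crude}
 |e(x)|\le2\theta^j .
\end{equation}
If a node $x$ is \emph{alone} in its state, the same two equations give
\begin{equation}\label{eq:alone}
 e(x)\ge-g\qquad\text{and}\qquad e(x)=\tfrac\g2\big(e(x0)+e(x1)\big),
\end{equation}
where the last expression is read as $0$ if $|x|=n$.

\emph{Induction over the tree.} We show that every node of length $i$ is alone and has $|e|\le g_i$. The histories $\tau$ and $\varnothing$ are the only ones of their colors, so they are alone. At $\tau$, \eqref{eq:nec} gives $\g e(\varnothing)\le g$. With \eqref{eq:alone} this settles $i=0$.

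Assume the claim for some $i<n$, and let $j:=2i+1$. The nodes of colors $j$ and $j+1$ are the $x0$ and the $x1$ with $|x|=i$. For each such $x$, \eqref{eq:alone} gives
\begin{equation}\label{eq:sum}
 |e(x0)+e(x1)|\;\le\;2g_i/\g\;\le\;g_n\;=\;\theta^{2n+1}\;\le\;\theta^{j+2}.
\end{equation}
By \eqref{eq:crude} applied to $x1$, we get $|e(x0)|\le3\theta^{j+1}$. The sum $f+e$ is constant on a state. So two nodes of color $j$ in one state would have $f$-values within $6\theta^{j+1}$ of each other, which is impossible. Hence every $x0$ is alone.

Now \eqref{eq:alone} for $x0$ and \eqref{eq:crude} for its children give $|e(x0)|\le2\theta^{j+2}$. By \eqref{eq:sum}, $|e(x1)|\le3\theta^{j+2}$, and the same spacing argument shows that every $x1$ is alone. Both errors are then at least $-g$. By \eqref{eq:sum}, both are at most $2g_i/\g+g\le g_{i+1}$. This completes the induction.

The $2^{n+1}-1$ nodes, the history $\tau$ and the sinks occupy at least $2^{n+1}+1>2^{k/2}$ states.
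\end{proof}

\paradot{Example}
The choice of $B$ in Theorem~\ref{thm:main} is essential. Let $\A=\{0,1\}$ and $g:=1/(2n)$. Consider an MDP with a sink and raw states $x_1,\dots,x_n$. At $x_i$, action $1$ exits with $ig$ and action $0$ exits with $(i-1)g$. Suppose that $\phi$ makes all lifted optimal policies $\eps$-optimal for \emph{every} $B$, where $\eps<g$. If histories ending in $x_i$ and $x_j$ with $i<j$ shared a state $s$, we could concentrate $B(\cdot|s1)$ on the first and $B(\cdot|s0)$ on the second. Then $q^*(s,0)\ge q^*(s,1)$, and the suboptimal action $0$ would be optimal in the surrogate. So such a $\phi$ needs $n$ states, where $n$ can be any integer below $1/(2\eps)$. Theorem~\ref{thm:main} gives an exact surrogate with at most four states.

\section{Discussion}\label{sec:disc}

\paradot{Summary}
Every history-based RL problem is solved exactly by a surrogate MDP whose size is bounded in terms of the number of actions alone. For every $0<\g<1$ and $|\A|\ge4$, the worst-case size of the smallest exact surrogate lies between $2^{\lfloor(|\A|-1)/2\rfloor}$ and $9^{|\A|}$, so it is $2^{\Theta(|\A|)}$. Without transient colors it lies between $2|\A|-3$ and $2|\A|$. Theorem~\ref{thm:exp} also excludes any general bound polynomial in $|\A|$ and $\log(1/\eps)$, even for $\g=\frac12$.

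\paradot{Limitations}
Like earlier extreme reductions, ours is built from the optimal values, so it is an existence result. It preserves the optimal policy, but $v^*\circ\phi$ need not approximate $V^*$. The reduction may depend on the history even when $P$ is an MDP. The constructed $B$ need not be the one obtained by frequency estimation under a given behavior policy, as in \cite[Sec.7]{Hut14}. Finally, for fixed $\eps>0$ and $\g$, with $|\A|$ large and $k$ close to $|\A|$, the approximate bound of \cite{MH21b} is smaller than our exact one.

\paradot{Outlook}
Three questions remain open.
\begin{itemize}\itemsep=0pt
\item The base of the exponential lies between $\sqrt2$ and $8$. What is its value?
\item Our $B$ depends on the action, as the definition in \cite{Hut14} allows. Is there a bound free of $\eps$ and $\g$ with action-independent $B$?
\item In the proof of Lemma~\ref{lem:B}, bad actions lose by a positive margin. By continuity of $q^*$, any sufficiently accurate estimate of $p$ therefore still yields an optimal policy. For which classes of environments can suitable $\phi$ and $B$ be learnt as well?
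\end{itemize}

\appendix
\section{List of Notation}\label{app}

\begin{tabular}{ll}
$\A,\O,\R,\H$ & actions, observations, rewards, histories\\
$P,Q^*,V^*,\Pi^*$ & environment, its optimal values, a fixed optimal policy\\
$\phi,\S,B$ & reduction, state space, dispersion probability\\
$p,q^*,v^*,\pi^*$ & surrogate MDP, its optimal values, an optimal policy\\
$\H_d$, $d(s)$ & histories of color $d$, color of state $s$\\
$k$ & number of transient colors\\
$u$, $Q_u$, $e$ & target values, their one-step backup, error $u\circ\phi-V^*$\\
$L_d,U_d$ & lower and upper state of color $d$, with targets $m_d,M_d$\\
$\rho(d)$ & round in which color $d$ is ranked\\
$V_0$, $g$ & sink value and action gap in the lower bounds
\end{tabular}

\end{document}
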